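\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Elementary proofs of optimality for designs in a\\
non-competitive enzyme inhibition model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schorning, Dette, Kettelhake and M\"oller (2017) state three theorems on locally
optimal designs for the non-competitive inhibition model, one for the
$D$-criterion and two for the individual coefficients. We give short proofs
which cover every rectangular design space. The $D$-optimal design is verified
by completing a square and by monotonicity in one variable. The designs for all
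three coefficients come from a single application of the inequality between the
arithmetic and geometric mean. Each of the three theorems needs a correction,
and we prove each of them in every case in which it is true. In the other cases
we find the optimal designs for the individual coefficients and show that the
proposed three-point design is not $D$-optimal.
\end{abstract}

\section{Introduction}\label{sec1}

In the Michaelis-Menten model the velocity of an enzyme reaction depends on the
concentration $S$ of the substrate through
\begin{equation}\label{mm}
\eta(S)=\frac{VS}{K_m+S}.
\end{equation}
A non-competitive inhibitor with concentration $I$ divides this velocity by
$1+I/K_{ic}$. An experimenter who wants to estimate $V$, $K_m$ and $K_{ic}$
therefore has to choose two concentrations for each observation.

Closed-form designs for the $D$-criterion in inhibition models go back to
\citet{bog}. \citet{sdkm} observed that a change of variables turns the
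non-competitive model into a linear model with the regression functions
\begin{equation}\label{incomp}
xy,\quad x^2y,\quad xy^2
\end{equation}
on a rectangle. Their main results describe the $D$-optimal design (Theorem
3.1), the optimal designs for $K_m$ and $K_{ic}$ (Theorem 4.1) and the optimal
design for $V$ (Theorem 4.2). For the first they classify the stationary points
of a bivariate polynomial of degree six and then study its boundary values. For
the second they verify a supporting hyperplane of the Elfving set. The third
rests on an auxiliary weighted regression model, an extrapolation theorem for
Chebyshev systems [see \citet{ks}], a specially chosen generalised inverse and
another analysis of stationary points and edges. The first and third proofs are
completed only for special rectangles. We know of no simpler proofs in the
literature.

The present paper replaces these arguments by two elementary ones. For the
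$D$-criterion we rewrite the inequality of the equivalence theorem so that one
side is a concave quadratic in $1/(1-y)$ and the other side is a fixed function
of $y$. For the individual coefficients we use only
\begin{equation}\label{amgm}
st(s+t-3)\ge-1\qquad(s,t\ge0),
\end{equation}
with equality only for $s=t=1$. This is obvious if $s+t\ge3$, and otherwise it
is the inequality between the arithmetic and geometric mean of $s$, $t$ and
$3-s-t$. The one result quoted from design theory is the equivalence theorem of
\citet{kw}. The proofs also show that the optimal designs are unique.

Our theorems carry the same numbers as their counterparts in \citet{sdkm}. They
differ from them in three places, where the original statements are false.
\begin{itemize}
\item The design in Theorem 3.1 is not $D$-optimal on narrow rectangles. We give
a necessary and sufficient condition for its optimality. We do not determine the
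$D$-optimal design when this condition fails.
\item The weights in Theorem 4.1 were stated for a rectangle with upper vertex
$(1,1)$ and have to be scaled back.
\item One support point in Theorem 4.2 can lie outside the design space. We
prove the statement whenever it lies inside, and the same argument gives the
optimal design otherwise.
\end{itemize}
These comments refer to the arXiv text of September 2017; we have not seen the
later journal version.

Several ingredients are taken from earlier work. The transformation, the form of
the designs and the interpretation of the problem for $V$ as extrapolation are
from \citet{sdkm}. The cubic in \eqref{amgm} also appears at the end of their
Section 5.3, where it is the outcome of the calculation in a special case and is
bounded by calculus. Here it is the starting point for all cases and all three
coefficients. Certifying a design by a bounded polynomial is the idea of
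\citet{elf}, and the Lagrange form of the variance function is classical [see
\citet{ks}]. Dividing the variance inequality by a weight function is a common
device [see \citet{fre}, for example]. Finally, \citet{chen}, whom we cite from
memory, reported that locally $D$-optimal designs for inhibition models need not
be minimally supported, and we claim no priority for this phenomenon.

Section \ref{sec2} fixes the notation. The results for the $D$-criterion and for
the individual coefficients are stated in Sections \ref{sec3} and \ref{sec4},
and the theorems are proved in the appendix, Section \ref{sec5}.

\section{The non-competitive model}\label{sec2}

The observations are independent and normally distributed with constant variance
and mean
\begin{equation}\label{model}
\eta(S,I,\theta)=\frac{VS}{(K_m+S)(1+I/K_{ic})},
\end{equation}
where $\theta=(V,K_m,K_{ic})^T$ has positive components. The design space is
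$\mathcal S=[S_{\min},S_{\max}]\times[I_{\min},I_{\max}]$ with
$0\le S_{\min}<S_{\max}$ and $0\le I_{\min}<I_{\max}$. A design $\xi$ is a
finitely supported probability measure on $\mathcal S$, and its information
matrix is
\[
M(\xi,\theta)=\int_{\mathcal S}\frac{\partial\eta}{\partial\theta}
\Big(\frac{\partial\eta}{\partial\theta}\Big)^Td\xi .
\]
Optimality is always local, that is, $\theta$ is fixed. A design is $D$-optimal
if it maximises $\det M$. For $c\in\mathbb R^3\setminus\{0\}$ it is $c$-optimal
if it minimises $c^TM^-c$ among the designs with $c\in\mathrm{Range}(M)$. If
$c=Mk$, then $c^TM^-c=k^TMk$ for every generalised inverse $M^-$. Multiplying
$c$ by a non-zero constant does not change the problem. The unit vectors
$c=e_1,e_2,e_3$ correspond to the estimation of $V$, $K_m$ and $K_{ic}$.

\section{The transformed model and $D$-optimal designs}\label{sec3}

\subsection{Change of variables}\label{sec31}

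As in \citet{sdkm}, put
\begin{equation}\label{trafo}
x=\frac{S}{K_m+S},\quad y=\frac1{1+I/K_{ic}},
\qquad\text{so that}\qquad
S=\frac{K_mx}{1-x},\quad I=\frac{K_{ic}(1-y)}{y}.
\end{equation}
This maps $\mathcal S$ bijectively onto a rectangle
$\X=[x_{\min},x_{\max}]\times[y_{\min},y_{\max}]$, where
$0\le x_{\min}<x_{\max}<1$ and $0<y_{\min}<y_{\max}\le1$. The gradient becomes
\[
\frac{\partial\eta}{\partial\theta}
=xy\Big(1,\,-\frac V{K_m}(1-x),\,\frac V{K_{ic}}(1-y)\Big)^T=Af(x,y),
\qquad f(x,y)=xy\,(1,x,y)^T,
\]
with a non-singular matrix $A=A(\theta)$. If $\tilde\xi$ is the image of $\xi$
and $\tilde M(\tilde\xi)=\int_{\X}ff^Td\tilde\xi$, then
$M(\xi,\theta)=A\tilde M(\tilde\xi)A^T$. Hence $\xi$ is $D$-optimal if and only
if $\tilde\xi$ is $D$-optimal for $\tilde M$, and $\xi$ is $e_j$-optimal if and
only if $\tilde\xi$ is $A^{-1}e_j$-optimal. Here
\[
A^{-1}e_1=c_1:=(1,1,1)^T,\qquad A^{-1}e_2=\frac{K_m}Ve_2,\qquad
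A^{-1}e_3=-\frac{K_{ic}}Ve_3 .
\]

\subsection{$D$-optimal designs}\label{sec32}

Define
\[
a=\max\Big\{\frac{x_{\min}}{x_{\max}},\frac12\Big\},\qquad
b=\max\Big\{\frac{y_{\min}}{y_{\max}},\frac12\Big\},\qquad
\gamma=\frac{\sqrt5-1}2 .
\]

\begin{theorem}\label{thmD}
Let $a\le b$. The design
\begin{equation}\label{dopt}
\tilde\xi^*=\begin{pmatrix}
(ax_{\max},y_{\max})&(x_{\max},by_{\max})&(x_{\max},y_{\max})\\[2pt]
\frac13&\frac13&\frac13\end{pmatrix}
\end{equation}
is $D$-optimal on $\X$ if and only if
\begin{equation}\label{cond}
b^2(1+a^2)\le
\begin{cases}\gamma^{-5}a^2(1-a)^2&\text{if }a\le\gamma,\\
1-a^2&\text{if }a>\gamma,\end{cases}
\end{equation}
and it is then the only $D$-optimal design. The condition holds whenever
$b\le\gamma$. For $a>b$ the same is true with $a$ and $b$ interchanged in the
conditions.
\end{theorem}

The calculation in \citet{sdkm} covers the case $a=b=1/2$. To see that some
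condition is needed, take $S_{\min}=I_{\min}=0$. Then \eqref{cond} says that
$I_{\max}\ge(\sqrt{20\gamma^5}-1)K_{ic}\approx0.343\,K_{ic}$, so the design
\eqref{dopt} is not optimal for $I_{\max}=K_{ic}/4$. For $a>\gamma$ the
condition is $a^2+b^2+a^2b^2\le1$, which is the known criterion for optimality
among designs on the four vertices alone [see \citet{mym}, Theorem 3.1.1].

\begin{corollary}
In model \eqref{model} the design with equal masses at
\[
\Big(\max\Big\{S_{\min},\frac{K_mS_{\max}}{2K_m+S_{\max}}\Big\},I_{\min}\Big),
\quad\big(S_{\max},\min\{I_{\max},K_{ic}+2I_{\min}\}\big),
\quad(S_{\max},I_{\min})
\]
is locally $D$-optimal if and only if the condition of Theorem \ref{thmD} holds.
\end{corollary}

\noindent\textbf{Proof.} Apply \eqref{trafo} to the support points in
\eqref{dopt}. \hfill$\Box$

\section{Optimal designs for the individual coefficients}\label{sec4}

All three designs in this section are supported at the vertex
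$z_0=(x_{\max},y_{\max})$ and at one further point, which is found by the same
rule in each case. For $x,y>0$ let
\[
T(x,y)=\frac{x_{\max}}x+\frac{y_{\max}}y-\frac{xy}{x_{\max}y_{\max}} .
\]
Let $\delta\in\mathbb R^2\setminus\{0\}$ have non-negative components, and
follow the ray $z_0-\lambda\delta$, $\lambda\ge0$, inside the open positive
quadrant. Along it $T$ increases strictly from $1$ to $\infty$. We define
\begin{equation}\label{zbar}
\bar z(\delta)=\text{the last point of the ray which lies in $\X$ and satisfies
$T\le3$.}
\end{equation}
This point has positive coordinates and is different from $z_0$.

\subsection{Estimating the Michaelis-Menten and the dissociation constant}

These two parameters belong to the horizontal and the vertical ray.

\begin{theorem}\label{thmK}~
\begin{enumerate}
\item[(1)] With $\bar x=\max\{x_{\min},(\sqrt2-1)x_{\max}\}$, the unique
$e_2$-optimal design on $\X$ is
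\[
\begin{pmatrix}(x_{\max},y_{\max})&(\bar x,y_{\max})\\[2pt]
\frac{\bar x}{x_{\max}+\bar x}&\frac{x_{\max}}{x_{\max}+\bar x}\end{pmatrix}.
\]
\item[(2)] With $\bar y=\max\{y_{\min},(\sqrt2-1)y_{\max}\}$, the unique
$e_3$-optimal design on $\X$ is
\[
\begin{pmatrix}(x_{\max},y_{\max})&(x_{\max},\bar y)\\[2pt]
\frac{\bar y}{y_{\max}+\bar y}&\frac{y_{\max}}{y_{\max}+\bar y}\end{pmatrix}.
\]
\end{enumerate}
\end{theorem}

The support points are those of \citet{sdkm}. Their weights $\bar x/(1+\bar x)$
and $1/(1+\bar x)$ agree with ours under the normalisation $x_{\max}=1$ made in
their proof. By uniqueness they are not optimal without it. The same applies to
part (2).

\begin{corollary}\label{corK}
The optimal designs for estimating $K_m$ and $K_{ic}$ in model \eqref{model}
have mass
\[
\frac{S_{\max}(K_m+\bar S)}{S_{\max}(K_m+\bar S)+\bar S(K_m+S_{\max})}
\ \text{ at }(\bar S,I_{\min}),\qquad
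\frac{K_{ic}+\bar I}{2K_{ic}+\bar I+I_{\min}}\ \text{ at }(S_{\max},\bar I),
\]
respectively, and the remaining mass at $(S_{\max},I_{\min})$. Here
\[
\bar S=\max\Big\{S_{\min},
\frac{(\sqrt2-1)K_mS_{\max}}{K_m+(2-\sqrt2)S_{\max}}\Big\},\qquad
\bar I=\min\big\{I_{\max},(\sqrt2+1)I_{\min}+\sqrt2K_{ic}\big\}.
\]
\end{corollary}

\noindent\textbf{Proof.} Substitute \eqref{trafo} in Theorem \ref{thmK}.
\hfill$\Box$

\subsection{Estimating the maximal velocity}

Since $c_1=f(1,1)$, the relevant ray now points away from $(1,1)$. Part (a) of
the next result solves the design problem. Part (b) translates the solution into
the terms used by \citet{sdkm}.

\begin{theorem}\label{thmV}~
\begin{enumerate}
\item[(a)] Let $(\bar x,\bar y)=\bar z(1-x_{\max},1-y_{\max})$. The unique
$c_1$-optimal design on $\X$ is
\begin{equation}\label{vopt}
\begin{pmatrix}(\bar x,\bar y)&(x_{\max},y_{\max})\\ \omega&1-\omega
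\end{pmatrix},\qquad
\omega=\frac{x_{\max}y_{\max}(1-x_{\max})}
{x_{\max}y_{\max}(1-x_{\max})+\bar x\bar y(1-\bar x)} .
\end{equation}
\item[(b)] Let $x_{\max}\le y_{\max}$, $q=(1-y_{\max})/(1-x_{\max})$ and
$g(x)=qx+1-q$. On $[x_{\min},x_{\max}]$ there is exactly one function
$\Psi(x)=xg(x)(\psi_1+\psi_2x)$ which satisfies $|\Psi|\le1$ and
$\Psi(x_{\max})=1$ and attains the value $-1$. It does so at a single point
$x^*$, and
\[
(\bar x,\bar y)=\begin{cases}(x^*,g(x^*))&\text{if }g(x^*)\ge y_{\min},\\
(g^{-1}(y_{\min}),y_{\min})&\text{otherwise.}\end{cases}
\]
\end{enumerate}
If $x_{\max}\ge y_{\max}$, both parts hold with $x$ and $y$ interchanged.
\end{theorem}

Because $g(x_{\max})=y_{\max}$, the first alternative in (b) is precisely the
design of \citet{sdkm}. In the second alternative their point $(x^*,g(x^*))$ is
not in $\X$. This happens, for example, for $\X=[0,0.9]\times[0.8,0.9]$, where
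$g(x)=x$ and $T(0.8,0.8)<3$.

\begin{corollary}
If $I_{\min}=0$, the optimal design for estimating $V$ in model \eqref{model}
has mass
\[
\frac{S_{\max}(K_m+\bar S)^2}{S_{\max}(K_m+\bar S)^2+\bar S(K_m+S_{\max})^2}
\]
at $(\bar S,0)$ and the remaining mass at $(S_{\max},0)$, with $\bar S$ as in
Corollary \ref{corK}.
\end{corollary}

\noindent\textbf{Proof.} Here $y_{\max}=1$, so the ray is horizontal and the
support is that of Theorem \ref{thmK}(1). Insert $x(1-x)=K_mS/(K_m+S)^2$ in
\eqref{vopt}. \hfill$\Box$

\section{Appendix: Proofs}\label{sec5}

\subsection{Proof of Theorem \ref{thmD}}\label{sec51}

By the theorem of \citet{kw}, a design with non-singular information matrix
$\tilde M$ is $D$-optimal if and only if $f^T\tilde M^{-1}f\le3$ on $\X$, and
all $D$-optimal designs have the same information matrix.

Rescaling or interchanging $x$ and $y$ multiplies $f$ by a constant non-singular
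matrix, so we may assume that $x_{\max}=y_{\max}=1$ and $a\le b$. Put
\[
u=\frac{1-x}{1-a},\qquad v=\frac{1-y}{1-b},\qquad
L=xy\Big(\frac ua,\ \frac vb,\ 1-u-v\Big)^T.
\]
The vector $L$ is a linear transform of $f$, and its values at the support
points $(a,1)$, $(1,b)$, $(1,1)$ are $e_1,e_2,e_3$. Therefore
$f^T\tilde M^{-1}(\tilde\xi^*)f=3L^TL$, and $\tilde\xi^*$ is $D$-optimal if and
only if
\[
d(x,y):=L^TL=x^2y^2\Big\{\frac{u^2}{a^2}+\frac{v^2}{b^2}+(1-u-v)^2\Big\}\le1
\quad\text{on }\X .
\]
By continuity it suffices to consider points with $0<x,y<1$. We shall use the
function
\[
h(t)=\frac{t^{-2}-1}{(1-t)^2}=\frac{1+t}{t^2(1-t)},\qquad0<t<1 .
\]
Its derivative has the sign of $t^2+t-1$, and $\gamma^2+\gamma=1$. So $h$
decreases up to $\gamma$ and increases afterwards, with minimum
$h(\gamma)=\gamma^{-5}=11.09\ldots$

\medskip\noindent\emph{Necessity.} On the line $y=b$ we have
\[
d(x,b)=x^2\{1+\rho(1-x)^2\},\qquad\rho=\frac{b^2(1+a^2)}{a^2(1-a)^2},
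\]
so $d(x,b)\le1$ means $\rho\le h(x)$. Condition \eqref{cond} reads
$\rho\le h(\max\{a,\gamma\})$. It is thus equivalent to
\begin{equation}\label{edge}
d(x,b)\le1\quad\text{for }a\le x<1,
\end{equation}
and in particular it is necessary.

\medskip\noindent\emph{Sufficiency.} Let $\alpha=xu/a\ge0$. On $\X$ we have
$a=1/2$ or $0\le u\le1$, and hence
\[
1-\alpha-(1-u)^2=(2-1/a)\,u(1-u)\ge0 .
\]
It follows that $\alpha^2\le\alpha\le1-(1-u)^2$, which gives
\begin{equation}\label{top}
1-d(x,1)=1-\alpha^2-x^2(1-u)^2\ge(1-x^2)(1-u)^2\ge0 .
\end{equation}
The inequality $d(x,y)\le1$ is equivalent to $R(x,y)\le h(y)$, where
\[
R(x,y):=\frac{y^{-2}d(x,y)-1}{(1-y)^2}
=\frac1{(1-b)^2}\Big\{\frac{x^2}{b^2}+x^2-\frac{2x^2(1-u)}v
-\frac{1-d(x,1)}{v^2}\Big\}.
\]
This formula and \eqref{top} have two consequences. First, $1/v$ increases with
$y$, and $1-u\ge0$ for $x\ge a$, so
\begin{equation}\label{mono}
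R(x,y)\text{ is non-increasing in $y$ if }x\ge a .
\end{equation}
Second, with $r=(1-u)/v$ the last three terms in the braces sum to at most
$x^2-2x^2r-(1-x^2)r^2$. Completing the square in $r$ yields
\begin{equation}\label{bound}
R(x,y)\le\frac1{(1-b)^2}\Big\{\frac{x^2}{b^2}+\frac{x^2}{1-x^2}\Big\}.
\end{equation}

\begin{itemize}
\item[(i)] Let $b\le\gamma$. Then $1-b\ge\gamma^2$ and $b(1-b)\ge\gamma^3$. For
$x\le\gamma$ we get from \eqref{bound}
\[
R(x,y)\le\gamma^{-4}+\gamma^{-3}=\gamma^{-5}\le h(y).
\]
Thus $d\le1$ for $x\le\gamma$. As $a\le\gamma$, symmetry gives $d\le1$ for
$y\le\gamma$ as well. For $x,y>\gamma$ it now follows from \eqref{mono} that
$R(x,y)\le R(x,\gamma)\le h(\gamma)\le h(y)$. We have not used \eqref{cond},
which therefore holds automatically in this case.

\item[(ii)] Let $b>\gamma$ and assume \eqref{cond}. Now $y\ge y_{\min}=b$, so
$h(y)\ge h(b)$. If $x\ge a$, then $R(x,y)\le R(x,b)\le h(b)$ by \eqref{mono} and
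\eqref{edge}. If $x<a$, then $a=1/2$, and \eqref{cond} gives
$20b^2\le\gamma^{-5}<45/4$, that is $b<3/4$. Hence, by \eqref{bound},
\[
(1-b)^2R(x,y)\le\frac1{4b^2}+\frac13\le\frac1{b^2}-1=(1-b)^2h(b).
\]
\end{itemize}

\noindent\emph{Uniqueness.} If $\tilde\xi^*$ is optimal, every $D$-optimal
design $\tilde\xi$ satisfies
$\int LL^Td\tilde\xi=\mathrm{diag}(\frac13,\frac13,\frac13)$. Since $d\le1$ and
$L_1L_2\ge0$, its support points satisfy $d=1$ and $L_1L_2=0$, and so $x=1$ or
$y=1$. By \eqref{top} and symmetry only $(a,1)$, $(1,b)$ and $(1,1)$ remain.
Their masses are the diagonal entries $1/3$. \hfill$\Box$

\medskip\noindent\textbf{Remark.} The case $a=b=1/2$, which is the one worked
out by \citet{sdkm}, also follows from a single identity. With $w=xy$ and
$m=(1-x)(1-y)$ we have $wm\le1/16$ and
\[
1-d=(1-w)(1+5w)(1-2w)^2+4w^2m(10w-1-5m).
\]
If $w\ge1/4$, then $m\le1/4$ and both terms are non-negative. If $w\le1/4$, the
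first term is at least $1/4$ and the second is at least
$-4w(wm)-20(wm)^2\ge-9/64$.

\subsection{Proof of Theorem \ref{thmK}}\label{sec52}

The following lemma is the basis of both theorems in Section \ref{sec4}.

\begin{lemma}\label{lem}
Let $\X$ be any rectangle with $0\le x_{\min}<x_{\max}$ and
$0\le y_{\min}<y_{\max}$, and let $\bar z=(\bar x,\bar y)=\bar z(\delta)$ be
defined by \eqref{zbar}.
\begin{enumerate}
\item[(1)] There is a polynomial $p=n^Tf$, $n\in\mathbb R^3$, with $p(z_0)=1$,
$p(\bar z)=-1$ and $|p|<1$ at all other points of $\X$.
\item[(2)] If $0<\omega<1$ and $c=(1-\omega)f(z_0)-\omega f(\bar z)$, then the
design with masses $1-\omega$ at $z_0$ and $\omega$ at $\bar z$ is the unique
$c$-optimal design.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (1) Put $s=x/\bar x$, $t=y/\bar y$ and
$p_0=st(s+t-3)$. Then
\[
p_0(z_0)-1=\frac{x_{\max}y_{\max}}{\bar x\bar y}\,\{T(\bar z)-3\}.
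\]
If $T(\bar z)=3$, take $p=p_0$. Otherwise $p_0(z_0)<1$ and the ray leaves $\X$
at $\bar z$. By symmetry we may then assume $\bar x=x_{\min}$, so that $s\ge1$
on $\X$ and $s>1$ at $z_0$. Take $p=p_0+\mu\,st(s-1)$, with $\mu>0$ chosen such
that $p(z_0)=1$.

In both cases \eqref{amgm} shows that $p\ge-1$ on $\X$, with equality exactly at
$\bar z$. Moreover, $p$ is the product of $st$ and an affine function which is
strictly increasing in both variables. At a point $z\ne z_0$ with $p(z)>0$ both
factors are positive and smaller than at $z_0$, so $p(z)<1$.

(2) Note that $n^Tc=1$. For any design $\tilde\xi$ whose information matrix
satisfies $c=\tilde Mk$ for some $k$, we therefore have
\[
c^T\tilde M^-c=k^T\tilde Mk
=1+\int(1-p^2)\,d\tilde\xi+(k-n)^T\tilde M(k-n)\ge1 .
\]
Equality holds if and only if $\tilde\xi$ is concentrated on $\{z_0,\bar z\}$
and $c=\tilde Mn=\int pf\,d\tilde\xi$. As $f(z_0)$ and $f(\bar z)$ are linearly
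independent, the design in the statement is the one and only design with these
two properties. \hfill$\Box$

\medskip
For part (1) of Theorem \ref{thmK} take $\delta=(1,0)$. On this ray $T\le3$
reads $x_{\max}/x-x/x_{\max}\le2$, that is $x\ge(\sqrt2-1)x_{\max}$. Hence
$\bar z=(\bar x,y_{\max})$ with $\bar x$ as in the theorem. Since
\[
\bar xf(z_0)-x_{\max}f(\bar z)
=\bar x\,x_{\max}y_{\max}(x_{\max}-\bar x)\,e_2,
\]
Lemma \ref{lem}(2) gives the assertion. Part (2) follows by interchanging $x$
and $y$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thmV}}\label{sec53}

(a) The points $(1,1)$, $z_0$ and $\bar z$ are collinear, so
\[
(1-\bar x)(1,x_{\max},y_{\max})^T-(1-x_{\max})(1,\bar x,\bar y)^T
=(x_{\max}-\bar x)\,c_1 .
\]
Multiplying by $\bar x\bar y\,x_{\max}y_{\max}$ shows that $c_1$ is a positive
multiple of
\[
\bar x\bar y(1-\bar x)\,f(z_0)-x_{\max}y_{\max}(1-x_{\max})\,f(\bar z),
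\]
and Lemma \ref{lem}(2) yields \eqref{vopt}.

\medskip\noindent
(b) The ray lies on the line $y=g(x)$. Since $0\le q\le1$, the enlarged
rectangle $[x_{\min},x_{\max}]\times[0,y_{\max}]$ contains $(x,g(x))$ for every
$x\in[x_{\min},x_{\max}]$. Let $(x^*,g(x^*))$ be the point \eqref{zbar} for this
rectangle, and let $p$ be the corresponding polynomial from Lemma \ref{lem}(1).
Then $\Psi(x)=p(x,g(x))$ has the required properties and equals $-1$ only at
$x^*$.

If $\Psi_1$ is another such function and $\Psi_1(x_1)=-1$, then
$\Psi_1-\Psi=\beta\,xg(x)(x_{\max}-x)$ for a constant $\beta$. This difference
is non-negative at $x^*$ and non-positive at $x_1$. Both points lie in
$(0,x_{\max})$, where $g>0$, so $\beta=0$.

Finally, if $g(x^*)\ge y_{\min}$, the rule \eqref{zbar} selects the same point
for $\X$ as for the enlarged rectangle. Otherwise the ray leaves $\X$ earlier,
through the edge $y=y_{\min}$, and $\bar z$ is the point of exit.

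If $x_{\max}\ge y_{\max}$, then $y_{\max}<1$ and both arguments apply with $x$
and $y$ interchanged, because this interchange leaves $c_1$ fixed. \hfill$\Box$

\end{document}
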